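# Inductive Pairwise Ranking with Cycles: Below the Cost of Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ranking from randomly sampled pairs in the Feature Low Rank (FLR) model of Niranjan and Rajkumar (2017), with $d$ features per item and a latent matrix of rank $r$. The model allows cyclic preferences, but its ranking guarantee assumes that there are none. We determine the cost of ranking when cycles are present. Up to powers of $\log(1/\epsilon)$, the number of pairs needed to come within $\epsilon$ of the best ranking is

$$d\cdot\min\{\epsilon^{-4},\; r^{2/3}\epsilon^{-4/3},\; r\epsilon^{-1}\}.$$

Predicting the preferences takes order $dr/\epsilon$ pairs, so ranking is cheaper once $\epsilon$ is well above $1/r$. The rank-free bound requires repeated comparisons. For a constant preference gap, order $\log(1/\epsilon)$ repetitions per pair are necessary and sufficient for it, and a single comparison per pair raises the cost to nearly $dr$.

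## 1 Introduction

In the FLR model, the transformed probability that item $i$ beats item $j$ is a skew-symmetric bilinear form $\mathbf f_i^\top\mathbf L\mathbf f_j$ in known features. Such forms can express cycles. Niranjan and Rajkumar (2017) accordingly define the target as the ranking that violates the fewest preferences. Their algorithm completes the preference matrix and then ranks, and their theorem covers transitive matrices.

Completion has to pay for about $dr$ parameters, which is $d^2$ when the feature interactions are unrestricted. Many of these parameters may describe cycles that no ranking can respect. *How much of a cyclic preference matrix must be learned in order to rank well?*

**Our Contributions:** We answer this question up to logarithmic factors in $1/\epsilon$, in the regime $n\gg d$.

1. *Algorithm:* We correct a rough completion so that it is accurate on all cuts, even if many of its entries remain wrong.
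2. *Guarantee:* The algorithm attains the rate above with no assumption of transitivity, incoherence or conditioning, and no dependence on the number $n$ of items (Theorem 1).
3. *Optimality:* All three regimes are unavoidable, however often each pair is compared (Theorem 2).
4. *Repetitions:* With too few comparisons per pair, polynomial dependence on $r$ returns (Theorem 3).

These results concern sample complexity. We do not claim polynomial running time.

### 1.1 Related Work and Background

**Ranking Models:**

1. *Without features:* Rajkumar and Agarwal (2016) rank under a low-rank assumption. Chen and Joachims (2016) and Lee and Chen (2025) fit intransitive models. For an arbitrary tournament, the VC bound gives excess error $\epsilon$ from $O(n/\epsilon^2)$ random pairs (see Ailon 2012).
2. *With features:* The closest work is Niranjan and Rajkumar (2017). Saha and Rajkumar (2018) study a score-based model with features. Bower and Balzano (2020) obtain cycles from a single weight vector and context-dependent features.
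3. *With repetitions:* Aiyer and Shao (2026) use moment matching to prove a logarithmic repetition threshold for heterogeneous users. Below their threshold the ranking is unidentifiable. Our problem is always identifiable, and the threshold governs the dependence on $r$.

**Inductive Matrix Completion:** Under incoherence, $\tilde O(dr)$ entries suffice for exact completion (Xu, Jin, and Zhou 2013), and $\tilde O(dr^2)$ for stable noisy recovery (Yang and Ma 2026). For arbitrary features, VC theory learns the signs to error $\epsilon$ from $\tilde O(dr/\epsilon)$ pairs. This is the best earlier bound independent of $n$ that we know for our problem.

**Borrowed Tools:** Reducing ordering problems to cut-norm approximation is due to Frieze and Kannan (1999), and describing a good cut by a few sampled vertices to Goldreich, Goldwasser, and Ron (1998). Our estimator is a minimum distance estimator (Yatracos 1985). Hu, Peale, and Reingold (2022) study estimation against a class of tests in general. Our main lower bound uses parities of nearly disjoint sets, as in Nisan and Wigderson (1994), and a collision calculation like that of the leftover hash lemma (Impagliazzo, Levin, and Luby 1989). Theorem 3 uses the standard moment-matching method (see Wu and Yang 2016).

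| Method | Cycles allowed | Pairs |
|---|---|---|
| Niranjan and Rajkumar (2017) | no | $O(d^2\log n/\epsilon^2)$, for fixed gap and conditioning |
| Fit a permutation | yes | $O(n/\epsilon^2)$ |
| Learn the signs, then rank | yes | $\tilde O(dr/\epsilon)$ |
| **This work** | yes | $\tilde\Theta(d\min\{\epsilon^{-4},r^{2/3}\epsilon^{-4/3},r/\epsilon\})$ |

*Table 1: Pairs used for excess error $\epsilon$, given enough repetitions.*

## 2 Feature-aware Ranking with Cycles

### 2.1 Notation and Preliminaries

*General notation:* The letters $c,C$ denote positive universal constants that may change between uses. Subscripted constants are also universal. For $a\times b$ matrices, let

$$\langle\mathbf D,\mathbf D'\rangle=\frac1{ab}\sum_{i,j}D_{ij}D'_{ij},\qquad \|\mathbf D\|_\square=\max_{\mathbf u\in[-1,1]^a,\ \mathbf v\in[-1,1]^b}\langle\mathbf D,\mathbf u\mathbf v^\top\rangle .$$

This *cut norm* is unchanged when all rows, or all columns, are duplicated equally often. We set $\operatorname{sign}(0)=0$.

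*Link functions:* A link is an increasing bijection $\psi:(0,1)\to\mathbb R$ with $\psi(1-p)=-\psi(p)$, such as the logit or probit.

*Preference matrices:* A preference matrix $\mathbf P$ satisfies $P_{ij}+P_{ji}=1$. Its tournament is $T_{ij}=\operatorname{sign}(P_{ij}-1/2)$. A ranking $\sigma$ has tournament $(\mathbf T_\sigma)_{ij}=\operatorname{sign}(\sigma(j)-\sigma(i))$. Let $\operatorname{dist}(\sigma,\mathbf P)$ be the fraction of unordered pairs on which the two disagree, and define

$$\operatorname{exc}(\sigma)=\operatorname{dist}(\sigma,\mathbf P)-\min_{\sigma'}\operatorname{dist}(\sigma',\mathbf P).$$

In the absence of ties,

$$\max_{\sigma'}\langle\mathbf T,\mathbf T_{\sigma'}\rangle-\langle\mathbf T,\mathbf T_\sigma\rangle=2(1-1/n)\operatorname{exc}(\sigma).\tag{1}$$

### 2.2 Feature Low Rank Model

Fix $2\le r\le d$ and a gap $\lambda\in(0,1/2)$. An *instance* consists of features $\mathbf F=[\mathbf f_1,\dots,\mathbf f_n]\in\mathbb R^{d\times n}$ and a preference matrix with

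$$\psi(\mathbf P)=\mathbf F^\top\mathbf L\mathbf F,\qquad \mathbf L^\top=-\mathbf L,\qquad\operatorname{rank}\mathbf L\le r,\qquad |P_{ij}-\tfrac12|\ge\lambda\ \ (i\ne j).$$

The linear score term of the original model is included by appending a constant feature. Its gap parameter corresponds to $\Delta=\psi(1/2+\lambda)$.

Our lower bounds use the following *block instances*. Fix positive integers $B,R,N,\mu$ and a finite set $\mathcal E$ of labels. Take known vectors $\mathbf a_e\in\mathbb R^N$ for $e\in\mathcal E$, and hidden vectors $\mathbf z_{\beta,y}\in\mathbb R^N$ for $\beta\in[B]$, $y\in[R]$. These range over finite sets and satisfy $|\mathbf a_e^\top\mathbf z_{\beta,y}|\ge\Delta$. Fix a tournament $\mathbf A$ on $[R]$ with $\|\mathbf A\|_\square\le CR^{-1/2}$. A random tournament has this property with positive probability, by Hoeffding's inequality and a union bound.

For each label $e\in\mathcal E$ and *type* $y\in[R]$, block $\beta$ contains $\mu$ items of each of two kinds, *row* and *column*. Each block thus holds a fraction $\alpha=2\mu|\mathcal E|R/n$ of the items, and we require $B\alpha\le1$. Leftover items are row items of type $1$ in block $B+1$, with $\mathbf a=\mathbf 0$.

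Write $\beta_i,e_i,y_i$ for the attributes of item $i$. Let $H_{ij}=\mathbf a_{e_i}^\top\mathbf z_{\beta_j,y_j}$ if $i$ is a row item and $j$ a column item, and $H_{ij}=0$ otherwise. Set

$$\psi(P_{ij})=\Lambda^3(\beta_j-\beta_i)+\mathbb 1[\text{same kind}]\big(\Lambda^2A_{y_iy_j}+\Lambda(j-i)\big)+H_{ij}-H_{ji}.\tag{2}$$

Call a pair *live* if it consists of a row item and a column item from the same block.

**Proposition 1.** *If $N\le d/2$ and $BR\le r/20$, then (2) is an instance for all large $\Lambda$, with features that do not depend on $\mathbf z$. On pairs of distinct items that are not live, $P_{ij}$ tends to $0$ or $1$ as $\Lambda\to\infty$, and the limit does not depend on $\mathbf z$.*

All propositions and lemmas are proved in the appendix.

## 3 Problem Setup and Solution Approach

The learner knows $\mathbf F,\psi,r,\lambda$. It receives $m$ independent uniform pairs from $[n]^2$, each compared $K$ times independently, and returns a ranking $\hat\sigma$. Let $m^*(\epsilon,K)$ be the least $m$ for which some learner has $\mathbb E\operatorname{exc}(\hat\sigma)\le\epsilon$ on every instance. We write

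$$\Phi=\min\{\epsilon^{-4},\ r^{2/3}\epsilon^{-4/3},\ r\epsilon^{-1}\},\qquad \ell=\log(1/\epsilon).$$

### 3.1 Algorithm

Let $\mathcal T$ be the set of tournaments, without ties, of the form $\operatorname{sign}(\mathbf F^\top\mathbf L'\mathbf F)$ with $\mathbf L'$ skew-symmetric of rank at most $r$. Let $\operatorname{dis}$ denote the fraction of entries on which two matrices differ. For even $m\ge2d$ and a large constant $C_1$, put

$$x=\frac dm\log\frac{em}d\le1,\qquad p=\min\{1,C_1rx\},\qquad s=\lceil x^{-1/2}\rceil .$$

Let $\mathcal H=\{\operatorname{sign}(\mathbf F^\top\mathbf w):\mathbf w\in\mathbb R^d\}$. Let $\mathcal U\subseteq\{\pm1\}^n$ consist of the entrywise signs of sums of $2s$ members of $\mathcal H$, with zeros replaced by $1$.

**Algorithm 1: Cut-corrected ranking**

1. For each sampled pair $(i_a,j_a)$, let $Y_a\in\{\pm1\}$ be the majority outcome, breaking ties arbitrarily. Set $Y_a=0$ if $i_a=j_a$.
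2. Choose $\mathbf T^0\in\mathcal T$ with the fewest disagreements with $Y_a$, $a\le m/2$.
3. For $a>m/2$, form the residuals $W_a=Y_a-T^0_{i_aj_a}$.
4. Among $\mathbf T'\in\mathcal T$ with $\operatorname{dis}(\mathbf T',\mathbf T^0)\le p$, let $\widehat{\mathbf T}$ minimize
$$\max_{\mathbf u,\mathbf v\in\mathcal U}\Big|\langle\mathbf T'-\mathbf T^0,\mathbf u\mathbf v^\top\rangle-\frac2m\sum_{a>m/2}W_au_{i_a}v_{j_a}\Big|.$$
5. Return a ranking $\hat\sigma$ maximizing $\langle\widehat{\mathbf T},\mathbf T_\sigma\rangle$.

The exponents arise as follows. Two candidates at cut distance $\epsilon$ are separated by a test built from about $p/\epsilon^2$ of their rows and columns, each of which is a halfspace. The residuals have variance $O(p)$, so estimating all such tests takes about $dp^2/\epsilon^4$ pairs. Substituting $p=1$ and $p\approx dr/m$ gives the first two terms of $\Phi$. In the third regime, Step 2 already suffices.

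## 4 Analysis

Below, $\epsilon_0$ is a sufficiently small constant and $r_0$ a sufficiently large one.

**Theorem 1 (Guaranteed ranking without transitivity).** *Let $m\ge2d$ be even and $K\ge\log(m/d)/(2\lambda^2)$. Put $\rho(x)=\min\{x^{1/4},r^{1/2}x^{3/4},rx\}$. On every instance, Algorithm 1 satisfies*

$$\mathbb E\|\widehat{\mathbf T}-\mathbf T\|_\square\le C\rho(x),\qquad\mathbb E\operatorname{exc}(\hat\sigma)\le C\rho(x)\log(em/d).$$

*Consequently, $m^*(\epsilon,K)\le Cd\,\Phi\,\ell^5$ whenever $\epsilon\le\epsilon_0$ and $K\ge C\ell/\lambda^2$.*

**Theorem 2 (Optimality in all three regimes).** *If $r_0\le r\le d$, $\epsilon\le\epsilon_0$ and $n\ge d^3/\epsilon$, then $m^*(\epsilon,K)\ge cd\,\Phi/\ell^4$ for every $K$.*

**Theorem 3 (Necessity of repeated comparisons).** *Let $\lambda\le1/8$, $r^{-1/3}\le\epsilon\le\epsilon_0$ and $n\ge d^2$. For every integer $t\ge1$ with $tK\le c\ell$,*

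$$m^*(\epsilon,K)\ge c\,d\,r^{t/(t+1)}.$$

**Remark 1.** Predicting $\mathbf T$ with expected disagreement $\epsilon$ requires $\Omega(dr/\epsilon)$ pairs under the conditions of Theorem 2. Take one block with $N\asymp d$, $R\asymp r$, basis vectors $\mathbf a_e$, and independent uniform entries $\pm\Delta$ in the hidden vectors. If $m\le NR/\alpha^2$, each hidden entry is missed by the live samples with probability at least $1/2$. As $\Lambda\to\infty$, the prediction error is then at least $\alpha^2/8$, and we may take $\alpha^2\asymp\epsilon$. Hence the first two regimes cannot be reached by completing the signs to accuracy $\epsilon$.

**Remark 2.** For transitive preferences, Niranjan and Rajkumar (2017, Remark 2) favor many distinct pairs over many repetitions. With cycles, repetitions can be far more valuable. Take $r=d$ and $\lambda=1/8$, fix a small $\epsilon$, and let $d$ grow. With $K=1$, ranking requires $d^{2-O(1/\ell)}$ comparisons. With $K=\lceil C\ell\rceil$, a total of $mK=O_\epsilon(d)$ suffices.

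### 4.1 The Upper Bound

*Proof of Theorem 1.* By Hoeffding's inequality, given the sampled pair, $Y_a\ne T_{i_aj_a}$ with probability at most $\eta=e^{-2K\lambda^2}\le d/m\le x$.

*The rough completion.* We use two standard facts.

- Classifiers given by the sign of a quadratic polynomial in $D$ real parameters have VC dimension $O(D)$ (Goldberg and Jerrum 1995).
- For a class of VC dimension at most $V$ and $M\ge V$ samples, with probability at least $1-\zeta$ an empirical risk minimizer has risk at most $C$ times the best risk plus $C(V\log(eM/V)+\log(1/\zeta))/M$ (see Boucheron, Bousquet, and Lugosi 2005, Section 5).

A skew-symmetric matrix of rank at most $r$ equals $\mathbf U\mathbf V^\top-\mathbf V\mathbf U^\top$ with $\mathbf U,\mathbf V\in\mathbb R^{d\times\lfloor r/2\rfloor}$. So $\mathcal T$ has VC dimension at most $V=Cdr$. The risk of $\mathbf T$ is at most $\eta$. Taking $\zeta=d/m$ gives

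$$\operatorname{dis}(\mathbf T,\mathbf T^0)\le p\tag{3}$$

with probability at least $1-d/m$. If $m/2<V$, then $p=1$ and (3) is trivial. Failure of (3) contributes at most $2d/m\le2\rho(x)$ to the expected cut error. We now condition on a first half of the sample for which (3) holds.

*The correction.* By Sauer's lemma, applied to positive and negative sets separately, $\mathcal H$ has at most $(em/d)^{2d}$ restrictions to any $m$ items. The tests $\mathbf u\mathbf v^\top$ therefore have at most $(em/d)^{8sd}$ restrictions to the sample. Also $\mathbb EW_a^2\le4(p+\eta)\le8p$.

Let $\Gamma$ be the largest deviation of an empirical average in Step 4 from its mean. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\Gamma\le\frac Cm\sqrt{sd\log(em/d)}\ \mathbb E\Big(\sum_aW_a^2\Big)^{1/2}\le C\sqrt{psx}.$$

Each mean is within $2\eta$ of $\langle\mathbf T-\mathbf T^0,\mathbf u\mathbf v^\top\rangle$. Thus $\mathbf T$ is feasible in Step 4 with objective at most $\Gamma+2\eta$, and

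$$\max_{\mathbf u,\mathbf v\in\mathcal U}|\langle\widehat{\mathbf T}-\mathbf T,\mathbf u\mathbf v^\top\rangle|\le2\Gamma+4\eta .$$

Since $\operatorname{dis}(\widehat{\mathbf T},\mathbf T)\le2p$, Lemma 1 below yields

$$\mathbb E\|\widehat{\mathbf T}-\mathbf T\|_\square\le C\big(\sqrt{psx}+\eta+\sqrt{p/s}\big)\le C\sqrt p\,x^{1/4}.$$

The cut error is also at most $4p$. Together these prove the first bound.

*The ranking.* By (1) and Step 5, $\operatorname{exc}(\hat\sigma)\le2\max_\sigma|\langle\widehat{\mathbf T}-\mathbf T,\mathbf T_\sigma\rangle|$. Lemma 2 with $J=\lceil\log_2(m/d)\rceil$ gives the second bound.

Finally, $\rho(1/\Phi)=\epsilon$, and $\rho(\theta x)\le\theta^{1/4}\rho(x)$ for $\theta\le1$. Take $m\approx C_2d\Phi\ell^5$. Then $\log(em/d)\le C\ell\log C_2$, so the expected excess is at most $CC_2^{-1/4}(\log C_2)^{5/4}\epsilon$. This is at most $\epsilon$ for large $C_2$. ∎

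**Lemma 1 (A few halfspaces witness the cut norm).** *If $\mathbf D$ is the difference of two members of $\mathcal T$ with disagreement at most $2p$, then some $\mathbf u,\mathbf v\in\mathcal U$ satisfy $\langle\mathbf D,\mathbf u\mathbf v^\top\rangle\ge\|\mathbf D\|_\square-4\sqrt{8p/s}$.*

**Lemma 2 (Cuts control rankings).** *If the square matrix $\mathbf D$ has entries in $[-2,2]$, then $|\langle\mathbf D,\mathbf T_\sigma\rangle|\le J\|\mathbf D\|_\square+2^{1-J}$ for every ranking $\sigma$ and integer $J\ge1$.*

### 4.2 The Lower Bounds

In both lower bounds, each row item has a slight hidden tendency to beat, or to lose to, the column items of its block. The next proposition says that a good ranking must find these tendencies. Let $\mathcal D$ consist of the vectors $\mathbf a_e$, the sampled pairs, and the outcomes on live pairs.

**Proposition 2.** *Consider a random block instance satisfying the hypotheses of Proposition 1. Let $g_\beta(e)$ be independent uniform signs, independent of $\mathbf a$, and let $\delta\in(0,1]$. Suppose that:*

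*(a) The set $\mathcal E$ splits into $Q$ groups of equal size. Given $(\mathbf a,g)$, the variable $\operatorname{sign}(\mathbf a_e^\top\mathbf z_{\beta,y})$ has mean $\delta g_\beta(e)$, and for each $\beta$ the vectors of these signs indexed by (group, $y$) are independent.*

*(b) $(Q^{-1/2}+R^{-1/2})\log(2/\delta)\le c_0\delta$, for a sufficiently small constant $c_0$.*

*(c) The average over $\beta,e$ of $\mathbb E\big|\mathbb E[g_\beta(e)\mid\mathcal D]\big|$ is at most $1/2$.*

*Then every learner has expected excess at least $B\alpha^2\delta/20$ on some instance.*

*Proof of Theorem 2.* The construction lets one hidden coordinate carry $k$ tendencies, each of size about $k^{-1/2}$. Parities mask them, so that a sampled pair reveals little about labels other than its own.

*The construction.* Let $k\ge k_0$ be odd, where $k_0$ is a large constant. Let $h$ be the least multiple of $4$ with $2^h\ge k$. Set

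$$R=k^2,\qquad Q=\Big\lfloor\frac d{2k(8h+1)}\Big\rfloor,\qquad\mathcal E=[Q]\times[k]\times[k].$$

Each group $\gamma\in[Q]$ has its own $k$ *output* coordinates and $h$ *layers* of $8k$ coordinates each. Thus $N=Qk(8h+1)\le d/2$.

Draw independent uniform injections $\pi_{b,l}:[k]\to[8k]$ for $b\in[k]$, $l\in[h]$. For $e=(\gamma,b,o)$, let $\mathbf a_e$ be the indicator of $h+1$ coordinates of group $\gamma$: output $b$, and position $\pi_{b,l}(o)$ of each layer $l$.

Independently for every $(\beta,y,\gamma)$, fill the layers with uniform signs $u$, and fill output $b$ with

$$v_b(u)=\operatorname{Maj}_{o\in[k]}\big(g_\beta(\gamma,b,o)\chi_{bo}(u)\big),\qquad\chi_{bo}(u)=\prod_{l=1}^hu_{l,\pi_{b,l}(o)}.\tag{4}$$

These signs, multiplied by $\Delta$, form $\mathbf z_{\beta,y}$. As $h+1$ is odd, $|\mathbf a_e^\top\mathbf z_{\beta,y}|\ge\Delta$.

*The tendency.* For even $a$, let $\iota_a=\binom a{a/2}2^{-a}\asymp a^{-1/2}$. Let $U$ be the sum of the $h$ layer signs selected by $e$. Then

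$$\operatorname{sign}(\mathbf a_e^\top\mathbf z_{\beta,y})=\operatorname{sign}(U)+v_b\mathbb 1[U=0].$$

For fixed $b$, the parities in (4) have disjoint supports. Given $g$, $\pi$ and the layer signs selected by $e$, the mean of $v_b$ is therefore $\iota_{k-1}g_\beta(e)\chi_{bo}(u)$. When $U=0$, the parity equals $(-1)^{h/2}=1$. So (a) holds with

$$\delta=\iota_{k-1}\iota_h\asymp(k\log k)^{-1/2}.$$

*The parameters.* Put $\tau=\max\{1,\min\{(\epsilon r)^{2/3},\epsilon^{-2}\}\}$. Taking the geometric mean with weights $3/4$ and $1/4$ shows that $\tau\le\sqrt r$. Also

$$\min\{r/(\epsilon\sqrt\tau),\ \tau/\epsilon^2\}\ge\Phi.\tag{5}$$

Indeed, $\tau/\epsilon^2\ge\Phi$ always. The first term equals $r/\epsilon$ if $\tau=1$, and is at least the second if $\tau>1$.

Let $k$ be the least odd integer that is at least $\max\{k_0,c_1\tau/\ell^2\}$. Then $c_1\tau/\ell^2\le k\le C\tau$ and $\log k\le C\ell$. For any fixed small $c_2$, choosing $c_1,\epsilon_0$ small and $r_0$ large ensures

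$$k^2\log^4k\le c_2r,\qquad\delta\ge100\epsilon.$$

If $k\le k_0+2$, these follow from $r\ge r_0$ and $\epsilon\le\epsilon_0$. Otherwise they follow from $k\le2c_1\min\{\sqrt r,\epsilon^{-2}\}/\ell^2$. In particular $Q\ge ck\log^3k/c_2$. Together with $R=k^2$, this gives (b) when $c_2$ is small and $k_0$ is large.

Now set

$$B=\Big\lfloor\min\Big\{\frac r{20k^2},\frac\delta{100\epsilon}\Big\}\Big\rfloor\ge1,\qquad\alpha_*=\Big(\frac{100\epsilon}{B\delta}\Big)^{1/2}\le\frac1B .$$

We have $2|\mathcal E|R\le d^{5/2}$ and $\alpha_*\ge\sqrt{\epsilon/d}$. As $n\ge d^3/\epsilon$, some multiplicity $\mu$ gives $\alpha\in[\alpha_*/2,\alpha_*]$.

By Lemma 3 below, (c) holds whenever $m\le Qk^3/(100\alpha^2)$. Proposition 2 then gives expected excess at least $B\alpha_*^2\delta/80>\epsilon$. Hence, using (5),

$$m^*\ge\frac{Qk^3B\delta}{10^4\epsilon}\ge\frac{cd}{\log^2k}\min\Big\{\frac r{\epsilon\sqrt k},\frac k{\epsilon^2}\Big\}\ge\frac{cd\,\Phi}{\ell^4}.\qquad∎$$

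**Lemma 3 (The tendencies stay hidden).** *In construction (4), if $k\ge k_0$ and $m\le Qk^3/(100\alpha^2)$, then condition (c) holds for every $K$.*

*Proof of Theorem 3.* Let $q$ be the largest integer with $32^{-q}\ge100\epsilon$. Then $q\asymp\ell$, so we may assume $tK\le2q$. Put $\zeta_i=1+3i/q$ for $0\le i\le q$. Let $\theta$ take the value $(-1)^i\sqrt{\zeta_i}/8$ with probability proportional to $\binom qi\zeta_i^{-1/2}$. Thus $1/8\le|\theta|\le1/4$.

For $0\le a<q$, the moment $\mathbb E\theta^{2a+1}$ is proportional to $\sum_i(-1)^i\binom qi\zeta_i^a=0$. So $\theta$ and $-\theta$ have the same moments through order $2q$. However, the mean value theorem for finite differences gives some $\zeta\in[1,4]$ with

$$\sum_i(-1)^i\binom qi\zeta_i^{-1/2}=\Big(\frac3q\Big)^q\zeta^{-q-1/2}\prod_{i=1}^q\Big(i-\frac12\Big)\ge\frac{8^{-q}}2 .$$

Here we used $i-1/2\ge i/2$ and $q!\ge(q/3)^q$. The normalizing constant is at most $2^q$, so $\delta:=\mathbb E\operatorname{sign}\theta\ge32^{-q}\ge100\epsilon$.

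Take $B=1$, $N=Q=\lfloor d/2\rfloor$, $R=\lfloor r/20\rfloor$ and $\alpha\ge1/2$. Let $\mathcal E=[N]$, with $\mathbf a_e$ the basis vectors. Let coordinate $e$ of $\mathbf z_{1,y}$ be $\psi(1/2+g_1(e)\theta_{ey})$, for independent copies $\theta_{ey}$ of $\theta$. Condition (a) is immediate, and (b) follows from $r\ge\epsilon^{-3}$ and $\epsilon\le\epsilon_0$.

Say that a sample hits the cell $(e,y)$ if it is live with row label $e$ and column type $y$. This has probability $\alpha^2/(2NR)$. If a cell is hit at most $t$ times, the likelihood of its outcomes is a polynomial of degree at most $2q$ in $g_1(e)\theta_{ey}$, whose mean does not depend on $g_1(e)$.

Thus $\mathbb E[g_1(e)\mid\mathcal D]=0$ unless some cell with label $e$ is hit more than $t$ times. For $m\le NR^{t/(t+1)}$, that event has probability at most $R\,(m/(2NR))^{t+1}\le1/2$. So (c) holds, and Proposition 2 gives expected excess at least $\delta/80>\epsilon$. ∎

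## 5 Discussion and Future Directions

We have determined, up to logarithms, how many pairs are needed to rank in the FLR model with cycles. The latent rank does not affect the rate when $\epsilon\ge r^{-1/4}$. It enters as $r^{2/3}$ when $1/r\le\epsilon\le r^{-1/4}$. Only below $1/r$ does ranking cost as much as completion.

Three questions remain open here. The first is the exact power of $\log(1/\epsilon)$. The second is what polynomial-time learners can achieve. The third is whether the rates improve when all probabilities are bounded away from $0$ and $1$, since our block instances use nearly deterministic comparisons outside the live pairs.

## A Proof of Proposition 1

Give item $i$ the following features, with zeros in all other coordinates:

- the pair $(1,\beta_i)$;
- the pair $(1,i)$ and the basis vector of $y_i$, in a copy of $\mathbb R^{2+R}$ reserved for its kind;
- the vector $\mathbf a_{e_i}\in\mathbb R^N$, if it is a row item;
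- the basis vector of $(\beta_i,y_i)$ in $\mathbb R^{BR}$, if it is a column item.

The dimension is $N+(B+2)R+6\le d$. The right side of (2) is a skew-symmetric bilinear form in these features, of rank at most $2+2(R+2)+2BR\le r$.

On live pairs its absolute value is at least $\Delta$. On any other pair of distinct items it is a nonconstant polynomial in $\Lambda$ whose leading coefficient does not involve $\mathbf z$. ∎

## B Proof of Proposition 2

By Proposition 1, the tournament is fixed for large $\Lambda$. As $\Lambda\to\infty$, the experiment converges in total variation to one in which only $\mathcal D$ is informative. It suffices to prove the bound $B\alpha^2\delta/16$ for the average excess in that experiment.

*The noise.* Let $Z^\beta_{ey}=\operatorname{sign}(\mathbf a_e^\top\mathbf z_{\beta,y})-\delta g_\beta(e)$, and condition on $(\mathbf a,g)$. Then $\|\mathbf Z^\beta\|_\square=\max_{\mathbf v\in\{\pm1\}^R}X_{\mathbf v}$, where

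$$X_{\mathbf v}=\frac1{|\mathcal E|}\sum_e\Big|\frac1R\sum_yZ^\beta_{ey}v_y\Big|.$$

By (a), $\mathbb EX_{\mathbf v}\le R^{-1/2}$. Changing one of the $QR$ independent vectors changes $X_{\mathbf v}$ by at most $2/(QR)$. By the bounded differences inequality, $X_{\mathbf v}-\mathbb EX_{\mathbf v}$ is sub-Gaussian with variance proxy $1/(QR)$. Maximizing over $2^R$ vectors gives

$$\mathbb E\|\mathbf Z^\beta\|_\square\le R^{-1/2}+2Q^{-1/2}.$$

Write the tournament on block $\beta$ as $\delta\mathbf G^\beta+\mathbf D^\beta$. Here $\mathbf G^\beta$ is skew-symmetric, equals $g_\beta(e)$ from a row item of label $e$ to any column item, and vanishes between items of the same kind. Norms and inner products of these matrices are normalized within the block.

On live pairs, $\mathbf D^\beta$ duplicates $\mathbf Z^\beta$ and its negative transpose. Within each kind it duplicates $\mathbf A$, except on the fraction $1/R$ of pairs with equal types. Thus $\|\mathbf D^\beta\|_\square\le\|\mathbf Z^\beta\|_\square+CR^{-1/2}$. Lemma 2 with $J=\lceil\log_2(64/\delta)\rceil$ and condition (b) give

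$$\mathbb E\max_\sigma|\langle\mathbf D^\beta,\mathbf T_\sigma\rangle|\le\delta/16.$$

*The signal.* Let $\sigma^*$ list the blocks in order, with leftover items sorted by index. Within each of the first $B$ blocks, it lists the row items with $g=1$, then the column items, then the row items with $g=-1$. It agrees with $\mathbf T$ on every pair not contained in one of these $B$ blocks, and $\langle\mathbf G^\beta,\mathbf T_{\sigma^*}\rangle=1/2$.

For the learner, $\langle\mathbf G^\beta,\mathbf T_{\hat\sigma}\rangle$ is half the average over $e$ of $g_\beta(e)\hat g_\beta(e)$, where $\hat g_\beta(e)\in[-1,1]$ is determined by $\hat\sigma$. By (c), its expectation averaged over $\beta$ is at most $1/4$. Therefore

$$\mathbb E\langle\mathbf T,\mathbf T_{\sigma^*}-\mathbf T_{\hat\sigma}\rangle\ge B\alpha^2\Big(\frac\delta2-\frac\delta4-\frac{2\delta}{16}\Big)=\frac{B\alpha^2\delta}8.$$

Equation (1) completes the proof. ∎

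## C Proof of Lemma 1

Vector norms in this proof are averages over $[n]$. Take a sign vector $\mathbf v^*$ attaining the cut norm and put $\mathbf b=\mathbf D\mathbf v^*/n$, so that $\|\mathbf b\|_1=\|\mathbf D\|_\square$.

Let $\tilde{\mathbf b}$ be the average of $s$ independent uniformly chosen signed columns $v^*_j\mathbf D_{\cdot j}$. Since $\langle\mathbf D,\mathbf D\rangle\le8p$, we have $\mathbb E\|\tilde{\mathbf b}-\mathbf b\|_2^2\le8p/s$. Fix a choice with $\|\tilde{\mathbf b}-\mathbf b\|_1\le\sqrt{8p/s}$.

Every signed row or column of $\mathbf D$ is a sum of two members of $\mathcal H$. So the sign vector $\mathbf u$ of $\tilde{\mathbf b}$, with zeros replaced by $1$, lies in $\mathcal U$. It satisfies

$$\langle\mathbf D,\mathbf u\mathbf v^{*\top}\rangle\ge\|\tilde{\mathbf b}\|_1-\|\tilde{\mathbf b}-\mathbf b\|_1\ge\|\mathbf D\|_\square-2\sqrt{8p/s}.$$

The same lower bound therefore holds for $\|\mathbf D^\top\mathbf u/n\|_1$. Repeating the argument for this vector, with sampled rows, produces $\mathbf v\in\mathcal U$ at the same additional cost. ∎

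## D Proof of Lemma 2

Let $b_l(i)$ be the $l$-th binary digit of $(\sigma(i)-1)/n$, minus $1/2$. Define

$$S^l_{ij}=\mathbb 1[\text{the first }l-1\text{ digits of }i,j\text{ agree}]\,\big(b_l(j)-b_l(i)\big).$$

Give each prefix of length $l-1$ an independent uniform sign, and let $\xi_i$ be the sign of the prefix of $i$. The indicator equals $\mathbb E\xi_i\xi_j$. As $|b_l|=1/2$, it follows that $|\langle\mathbf D,\mathbf S^l\rangle|\le\|\mathbf D\|_\square$.

The matrix $\mathbf T_\sigma-\sum_{l\le J}\mathbf S^l$ has entries in $\{0,\pm1\}$ and is supported on pairs of distinct items sharing their first $J$ digits. Each item has at most $n2^{-J}$ such partners, so this remainder contributes at most $2^{1-J}$. ∎

## E Proof of Lemma 3

For each sampled live pair, reveal all $h+1$ hidden coordinates that enter its probability. The outcomes can be simulated from these, so revealing them can only increase the quantity in (c). All mutual informations below are conditional on $\pi$ and on the sampled pairs, which are independent of $\pi$.

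Fix a block $\beta$ and a group $\gamma$. Let $G$ be their $k^2$ signs $g_\beta(\gamma,\cdot,\cdot)$, and let $O_y$ be the revealed signs of $\mathbf z_{\beta,y}$ in this group. Other blocks and groups carry no information about $G$. The $O_y$ are independent given $G$, so

$$I(G;O_1,\dots,O_R)\le\sum_yI(G;O_y).\tag{6}$$

*One type.* Fix $y$ and the sampled pairs. Suppose that $\nu$ of them are live pairs in block $\beta$ with row group $\gamma$ and column type $y$. Let $\mathcal C_b$ be the set of $o$ for which the row label $(\gamma,b,o)$ occurs among them, and let $\mathcal V=\{b:\mathcal C_b\ne\emptyset\}$. Then $|\mathcal V|\le\sum_b|\mathcal C_b|\le\nu$, and at most $\nu$ positions per layer are revealed.

The layer signs are independent of $G$, so $I(G;O_y)\le k$ always. Now suppose $\nu\le k/32$. Let $u,u'$ be uniform layer signs that agree on the revealed positions and are independent elsewhere. Comparing the law of $O_y$ with the uniform law and applying Jensen's inequality twice gives

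$$e^{I(G;O_y)}\le\mathbb E_{G,\pi}\sum_\omega\frac{\Pr(O_y=\omega\mid G,\pi)^2}{\operatorname{Unif}(\omega)}=\mathbb E\prod_{b\in\mathcal V}\big(1+v_b(u)v_b(u')\big).$$

Let $\xi$ be the entrywise product of $u$ and $u'$. Averaging over $G$, whose rows are independent, turns the right side into

$$\mathbb E\prod_{b\in\mathcal V}(1+\phi_b),\qquad\phi_b=\sum_{S\subseteq[k]}\widehat{\operatorname{Maj}}(S)^2\prod_{o\in S}\chi_{bo}(\xi)\in[-1,1].\tag{7}$$

The squared Fourier coefficients of majority form a permutation-invariant distribution on nonempty sets. A random element of such a random set is uniform on $[k]$. Hence the sets $S\subseteq\mathcal C_b$ have total weight at most $|\mathcal C_b|/k$.

Condition on the positions $\pi_{b,l}(o)$ with $o\in\mathcal C_b$, and on $\xi$. The remaining values of the injections are still uniform extensions, independent over $(b,l)$. Call $\xi$ *balanced* if its sum on every layer has absolute value at most $2k$. It equals $1$ on at most $k$ revealed positions per layer and is uniform elsewhere. By Hoeffding's inequality, it is unbalanced with probability at most $2he^{-k/16}$.

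Suppose that $\xi$ is balanced and that $S$ contains some $o\notin\mathcal C_b$. Condition further on $\pi_{b,l}(o')$ for all $o'\ne o$ and all $l$. The $h$ positions $\pi_{b,l}(o)$ are then independent. Each is uniform on $7k+1$ positions, on which $\xi$ sums to at most $3k$ in absolute value. So $\prod_{o'\in S}\chi_{bo'}(\xi)$ has conditional mean at most $2^{-h}\le1/k$ in absolute value.

For balanced $\xi$, the $\phi_b$ are thus conditionally independent with means at most $(|\mathcal C_b|+1)/k$. For unbalanced $\xi$, the product in (7) is at most $2^{k/32}$. Therefore

$$e^{I(G;O_y)}\le e^{2\nu/k}+2he^{-k/32},\qquad\text{so}\qquad I(G;O_y)\le\frac{2\nu}k+2he^{-k/32}.$$

*Averaging.* The count $\nu$ is binomial with mean $m\alpha^2/(2QR)\le k/200$. Since $k/32\ge6\,\mathbb E\nu$, Chernoff's bound gives $\Pr(\nu>k/32)\le2^{-k/32}$. Averaged over the sampled pairs,

$$I(G;O_y)\le\frac1{100}+2he^{-k/32}+k2^{-k/32}\le\frac1{50}$$

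for $k\ge k_0$. By (6), the total information about $G$ is at most $k^2/50$. The $k^2$ signs in $G$ are independent, so the average information about a single sign is at most $1/50$. By Pinsker's inequality and Cauchy–Schwarz, the quantity in (c) is at most $\sqrt{2/50}<1/2$. ∎
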